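# Two-sample tests that exceed the oracle power under strongly spiked eigenvalue models

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the two-sample mean problem when the covariance matrices may differ and may have strongly spiked eigenvalues. Under conditions on the spikes, the means and the mixed fourth moments, the test of Aoshima and Yata (2018) has the power of an oracle statistic built from the true leading eigenvectors. We construct a test whose size is asymptotically correct for all covariance matrices, provided that standardized projections have bounded moments of some order above two. It attains the oracle power without any upper bound or separation condition on the spikes. When the observations carry a random scale $r$, it is strictly more powerful. If both populations have the same law of $r$, the oracle signal-to-noise ratio is multiplied by $\{2E(r^2)E(r^{-2})-1\}^{1/2}$, and no test valid over the same class of distributions can guarantee more. For unrelated covariance matrices and scale laws, we find the sharp factor for invariant tests in sufficiently high dimension.

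## 1. Introduction

In high-dimension, low-sample-size data, a few principal components often carry much of the variance, and the magnitude of the noise often changes from subject to subject. Let $x_{i1},\dots,x_{in_i}$ be independent samples from $p$-variate populations $\pi_i$, $i=1,2$. Population $\pi_i$ has mean $\mu_i$ and covariance matrix $\Sigma_i=\sum_j\lambda_{ij}h_{ij}h_{ij}^T$, with $\lambda_{i1}\ge\dots\ge\lambda_{ip}>0$. We test
$$H_0:\mu_1=\mu_2\quad\text{vs.}\quad H_1:\mu_1\ne\mu_2$$
at level $\alpha\in(0,1/2)$. Limits are taken as $n=\min(n_1,n_2)\to\infty$, and $p$ and the populations may depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_s$ for the $L^s$ norm. Let $\Phi$ be the standard normal c.d.f. and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Suppose that the first $k_i$ eigenvalues of $\Sigma_i$ are spikes, and let $\mathcal H$ be the span of the $k_1+k_2$ corresponding eigenvectors. Decompose $\delta=\mu_1-\mu_2$ as $\delta_\circ+\delta_*$, with $\delta_\circ\in\mathcal H$ and $\delta_*\perp\mathcal H$. Put
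$$\Sigma_{i*}=\sum_{j>k_i}\lambda_{ij}h_{ij}h_{ij}^T,\quad \Theta_i=\frac{\Sigma_{i*}}{n_i},\quad \Theta=\Theta_1+\Theta_2,\quad K_{1*}=2\,\mathrm{tr}(\Theta^2),\quad \Delta_*=\|\delta_*\|^2 .$$

Strong spikes inflate the variance of the statistics of Bai and Saranadasa (1996) and Chen and Qin (2010). Aoshima and Yata (2018, Theorems 5 and 6) estimated and removed them, and obtained a test with size $\alpha+o(1)$ and power
$$\Phi\big(\Delta_*/K_{1*}^{1/2}-z_\alpha\big)+o(1).\tag{1.1}$$
We call (1.1) the *oracle power*, because their statistic has the same power when the eigenvectors are known. Their theorem needs distinct spikes, the bound $\lambda_{i1}^2=o\{n_i\mathrm{tr}(\Sigma_{i*}^2)\}$, and restrictions on each $\mu_i$ even under $H_0$. It also needs mixed fourth-moment identities, their (A-viii), which exclude the multivariate $t$-distribution.

**Remark 1.** In place of $\Delta_*$, Aoshima and Yata use $\|P_1\mu_1-P_2\mu_2\|^2$, where $P_i$ projects out $h_{i1},\dots,h_{ik_i}$. This equals $\Delta_*$ if the two leading eigenspaces coincide, or if both means are orthogonal to $\mathcal H$. In general it depends on the origin of the coordinates, and $\Delta_*$ is its minimum over all origins. We have dropped asymptotically negligible variance terms from their formula.

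Later work has extended the range of validity. Wang and Xu (2018) analysed projection tests under spiked covariances. Wang and Xu (2022) calibrated the Chen–Qin statistic for arbitrary covariances under fourth moments, without removing the spikes. The closest recent result is Wang (2026). It attains (1.1) for Gaussian data with bounded non-spiked eigenvalues, allowing spikes of any size and growing number. It also attains the equal-weight power for paired differences with bounded random scales, and remarks that known scales could give more.

Higher power is available under elliptical symmetry, through spatial signs (Wang, Peng and Li (2015); Feng, Zhou and Wang (2026)) or inverse norm weights (Feng, Liu and Ma (2021); Huang et al. (2023)). Inverse norm weights multiply the signal-to-noise ratio by $J=E(r^2)E(r^{-2})$, where $r$ is the radial scale. However, these tests compare weighted centres, which can differ under $H_0$ when the populations are skewed.

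In this paper, we determine how much of that gain is available to a test of the means themselves. When the two scale laws agree, the answer is $(2J-1)^{1/2}$, which lies strictly between $1$ and $J$ unless $r$ is constant. We weight only one factor of each inner product, so the statistic stays centred under $H_0$ for every distribution. The same algebraic structure occurs in combinations of jackknife Anderson–Rubin and score statistics for many weak instruments; see Mikusheva and Sun (2022) and Lim, Wang and Zhang (2024).

Section 2 gives the assumptions and defines the efficiency factor. Section 3 constructs the test and states its size and power. Section 4 gives matching bounds for other tests, and Section 5 concludes. The proofs are in Appendices A to C.

## 2. Assumptions and Efficiency Factor

### 2.1. Assumptions

Only the first of the following conditions is needed for the size.

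**(B-i)** There are constants $s\in(2,4]$ and $C$ such that $\|a^T(x_{i1}-\mu_i)\|_s\le C(a^T\Sigma_ia)^{1/2}$ for all $a\in\mathbb R^p$ and $i=1,2$.

**(B-ii)** The integers $k_i\ge0$ are fixed, and $\rho=\max_i\lambda_{i,k_i+1}^2/\mathrm{tr}(\Sigma_{i*}^2)\to0$.

**(B-iii)** $\delta_\circ^T(\Sigma_1/n_1+\Sigma_2/n_2)^{-1}\delta_\circ=O(1)$.

**(B-iv)** $x_{ij}=\mu_i+r_{ij}\Gamma_iw_{ij}$ with $\Gamma_i\Gamma_i^T=\Sigma_i$, where:

- $w_{ij}$ has mean zero and identity covariance, and $\mathrm{Var}(w_{ij}^TBw_{ij})\le C\|B\|_F^2$ for all symmetric $B$;
- $r_{ij}$ is independent of $w_{ij}$ and is distributed as a fixed variable $r_i>0$, with $E(r_i^2)=1$, $E(r_i^s)<\infty$ and $J_i=E(r_i^{-2})<\infty$;
- if $J_i>1$, then $n_i\mathrm{tr}(\Sigma_{i*}^2)=O\{\mathrm{tr}(\Sigma_{i*})^2\}$.

Condition (B-ii) places no restriction on the spikes, and it includes the non-spiked case $k_i=0$. Condition (B-iv) implies (B-i). Its last part reads $n_i=O(p)$ when the non-spiked eigenvalues are bounded above and below. Condition (A-viii) of Aoshima and Yata implies (B-iv) with $r_i\equiv1$.

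### 2.2. Efficiency Factor

Let $\gamma_i=1/J_i$, $\tau_{ij}=\mathrm{tr}(\Theta_i\Theta_j)/\mathrm{tr}(\Theta^2)$, $\tau_j=\tau_{1j}+\tau_{2j}$ and $J=1/(\tau_1\gamma_1+\tau_2\gamma_2)$. Define $e_1,e_2$ and $\mathcal G$ by
$$\tau_je_j=\sum_{i=1}^2\tau_{ij}\{\gamma_i-(1-\gamma_i)e_i\}\quad(j=1,2),\qquad \mathcal G=(\tau_1e_1+\tau_2e_2)^{-1/2}.\tag{2.1}$$

**Proposition 1.** *The equations (2.1) have a unique solution, and $\mathcal G^2\ge J\ge1$. Moreover, $\mathcal G^2=2J-1$ if*
$$J_1=J_2,\quad\text{or}\quad \Sigma_{1*}\text{ and }\Sigma_{2*}\text{ are proportional}.\tag{2.2}$$

## 3. Test Procedure

In this section, we remove the spikes, estimate the scales, and combine the two steps into a test.

Let $q$ be an integer with $1\le q\le1+\log n$. Put $M=1+\log q$ and $m=\lfloor n^{1/4}\rfloor$. Split the data into $\lfloor n^{1/2}\rfloor$ blocks, each containing $b_i=\lfloor n_i/\lfloor n^{1/2}\rfloor\rfloor$ observations from $\pi_i$.

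Every preliminary quantity below is computed from blocks that have not been used before. These $O(m)$ blocks form the *pilot*. The remaining $L$ blocks form the main sample, and $Lb_i/n_i\to1$.

### 3.1. Removal of the Spikes

Let $\bar x_i$ and $\bar x_i'$ be the means of the observations from $\pi_i$ in two blocks. We call $v_i=(\bar x_i-\bar x_i')/2^{1/2}$ a contrast of type $i$, and $v_1-v_2$ a contrast of type $0$. Contrasts have mean zero. Their covariance matrices are $\Omega_i=\Sigma_i/b_i$ and $\Omega=\Omega_1+\Omega_2$, respectively.

Let the columns of $Y$ be $q$ contrasts of type $0$. Let $S_1$ and $S_2$ be the averages of $vv^T$ over two further sets of $m$ such contrasts. With $+$ denoting the Moore–Penrose inverse, put
$$R_j=I_p-S_jY(Y^TS_jY)^+Y^T,\qquad A=(R_1^TR_2+R_2^TR_1)/2 .$$
Thus $R_jx$ is the estimated residual of $x$ after regression on $Y^Tx$. Define $A_i$ in the same way from contrasts of type $i$.

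Capturing a leading eigenspace with a few random vectors is standard in randomized linear algebra (Halko, Martinsson and Tropp (2011)). The use of two independent estimates follows the cross-data-matrix idea of Yata and Aoshima (2010).

### 3.2. Estimation of the Weights

Let $\hat\mu_i$ be a block mean and $Z_i(x)=(x-\hat\mu_i)^TA_i(x-\hat\mu_i)$. Let $\bar Z_i$ be the average of $Z_i$ over the observations from $\pi_i$ in another block. Put
$$\psi(u)=1/\mathrm{median}(M^{-1},u,M),\qquad \psi_i(x)=\psi\{Z_i(x)/\bar Z_i\},$$
with $\psi_i\equiv1$ if $\bar Z_i\le0$.

On one more block, compute the averages $\hat J_i$ of $\psi_i$ and $\hat D_i$ of $|\psi_i-1|$. Set $\omega_i=\psi_i/\hat J_i$ if $\hat D_i>1/M$, and $\omega_i\equiv1$ otherwise. In both cases $0<\omega_i\le M^2$.

For a block and $\beta\in[0,2]^2$, define
$$y=\bar x_1-\bar x_2,\qquad d_i=b_i^{-1}\sum_j\omega_i(x_{ij})(x_{ij}-\bar x_i),\qquad y_\beta=y+\beta_1d_1-\beta_2d_2 .$$
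For two blocks $\xi$ and $\xi'$, put
$$f_\beta(\xi,\xi')=(y^TAy_\beta'+y_\beta^TAy')/2 .$$
Under $H_0$ we have $E(y)=0$, so $f_\beta$ has mean zero whatever the weights are.

Let $\hat Q(\beta)$ be the average of $f_\beta^2$ over $m$ disjoint pairs of blocks. Let $\hat\beta$ minimize $\hat Q$ on $[0,2]^2$ subject to $\hat Q(\beta)\ge\hat Q(0)/M$, with ties broken lexicographically.

### 3.3. Size and Power

Write $f_{lj}=f_{\hat\beta}(\xi_l,\xi_j)$ for the main blocks $\xi_1,\dots,\xi_L$, and let
$$U=\sum_{l<j}f_{lj},\qquad V_1=\sum_l\Big(\sum_{j\ne l}f_{lj}\Big)^2,\qquad V_2=\sum_{l<j}f_{lj}^2 .$$
The test is given by
$$\text{rejecting }H_0\iff U>z_\alpha\max(V_1-V_2,0)^{1/2}.\tag{3.1}$$

We add a safeguard for spectra that violate (B-ii). Take $m$ disjoint quadruples $(v_{(1)},\dots,v_{(4)})$ of type $0$ contrasts, and write $a_{lj}=v_{(l)}^TAv_{(j)}$. Let $W_2$ and $W_4$ be the averages of $a_{12}^2$ and $a_{12}a_{23}a_{34}a_{41}$. We use (3.1) when
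$$W_4<q^{-1/2}W_2^2.\tag{3.2}$$
Otherwise we use a cross-projection test as in Kim and Ramdas (2024). With $y_l$ the value of $y$ in block $l$, put $a=\sum_{l\le L/2}y_l$ and reject if
$$\sum_{l>L/2}a^Ty_l>z_\alpha\Big\{\sum_{l>L/2}(a^Ty_l)^2\Big\}^{1/2}.$$
If $a=0$, reject with probability $\alpha$.

We call this procedure the *weighted test*. The *unweighted test* uses $\beta=0$ in place of $\hat\beta$. Both are invariant under translations and orthogonal transformations.

**Theorem 1.** *Assume (B-i) and $q\to\infty$. Then both tests have size $\alpha+o(1)$.*

Theorem 1 has no condition on $p$, $n_1/n_2$, the common mean or the eigenvalues. It holds along every sequence, so it is uniform over the class (B-i).

**Theorem 2.** *Assume (B-i) to (B-iii), $q\to\infty$ and $q^2\rho\to0$. Then the unweighted test has the oracle power (1.1). If (B-iv) also holds, the weighted test has*
$$\text{power}=\Phi\big(\mathcal G\,\Delta_*/K_{1*}^{1/2}-z_\alpha\big)+o(1).\tag{3.3}$$

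**Remark 2.** For multivariate $t$-populations with $\nu>2$ degrees of freedom, $\mathcal G=\{(\nu+2)/(\nu-2)\}^{1/2}$. If $\alpha=0.05$ and the oracle power is $0.50$, the limit in (3.3) is $0.59$, $0.81$ and $0.98$ for $\nu=15$, $5$ and $3$.

### 3.4. Choice of $q$

The choice $q=\lceil\log n\rceil$ requires no knowledge of the $k_i$, and it meets the conditions of Theorem 2 whenever $\rho\log^2n\to0$.

If the $k_i$ are given, as in Theorem 6 of Aoshima and Yata, no rate is needed. From $2m$ contrasts of type $i$, form the $m\times m$ cross-data matrix $C_i=m^{-1}(v_a^Tv_b')_{a,b}$, with singular values $\sigma_{i1}\ge\sigma_{i2}\ge\cdots$. With $0/0=0$, put
$$\hat\rho=\max_i\frac{\sigma_{i,k_i+1}^2}{\sum_{j>k_i}\sigma_{ij}^2},\qquad \hat q=\lceil\min(\log n,\hat\rho^{-1/3})\rceil .$$

**Proposition 2.** *Assume (B-i) and (B-ii). Then $\hat q\to\infty$ and $\hat q^2\rho\to0$ in probability. Hence Theorems 1 and 2 apply with $q=\hat q$.*

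This recovers the size assertion of Aoshima and Yata's Theorem 6 under (B-i) and (B-ii) alone. In the two cases of Remark 1, their (A-x) implies (B-iii), and their power assertion is the case $\mathcal G=1$ of (3.3).

## 4. Optimality of the Test Procedure

In this section, we bound the power of other tests at the normal scale mixtures
$$x_{ij}=\mu_i+r_{ij}\Sigma_i^{1/2}w_{ij},\qquad w_{ij}\sim N_p(0,I_p),\tag{4.1}$$
where the $r_{ij}$ are as in (B-iv). Call a sequence of tests *valid* if its rejection probability is at most $\alpha+o(1)$ along every sequence of null populations satisfying (B-i) and (B-ii). The tests of Section 3 are valid.

**Theorem 3.** *Assume (4.1), (B-ii) and (2.2), and fix $\vartheta>0$. Every valid sequence of tests, even one that uses the $\Sigma_i$ and the laws of the $r_i$, satisfies*
$$\inf\big\{\text{power at }(\mu_1,\mu_2):\ \delta\perp\mathcal H,\ \Delta_*\ge\vartheta K_{1*}^{1/2}\big\}\le\Phi\{(2J-1)^{1/2}\vartheta-z_\alpha\}+o(1).$$

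By Theorem 2 and Proposition 2, the weighted test attains this bound under (B-iv). In particular, a test that achieves the factor $J>1$ throughout (4.1) cannot be valid for $H_0$.

The next result dispenses with (2.2), and it holds at each alternative rather than only in the worst case.

**Theorem 4.** *Assume (4.1) with fixed $k_i$. Suppose that $n_1/n_2$ and the $\lambda_{ij}$, $j>k_i$, lie in a fixed compact subset of $(0,\infty)$, and that $p/n^6\to\infty$. Consider any valid sequence of tests invariant under translations and orthogonal transformations. Along every sequence with $\delta\perp\mathcal H$,*
$$\text{power}\le\Phi\big(\mathcal G\,\Delta_*/K_{1*}^{1/2}-z_\alpha\big)+o(1).$$

## 5. Conclusion

The oracle power is attainable under little more than two moments, for spikes of any size. Under random scales it can be exceeded without assuming symmetry under $H_0$, and $\mathcal G$ is the exact gain in the settings of Theorems 3 and 4.

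The power results assume a fixed number of spikes. Outside (B-iv), we give a power formula only for the unweighted test. Sharpness of $\mathcal G$ remains open when (2.2) fails and $p=O(n^6)$. The block sizes were chosen to simplify the proofs, and we have not studied finite-sample performance.

## Appendix A

In this appendix, we prove Proposition 1 and Theorem 1.

Throughout, $c$ and $C$ are positive constants that may change. A term $O_P(n^{-c})$ absorbs powers of $q$ and $M$. Moments of new blocks are taken conditionally on the pilot quantities already computed.

If $\bar X$ is the mean of $m$ independent copies of a centred variable $X$, then
$$\|\bar X\|_s\le Cm^{-1/2}\|X\|_s,\qquad \|\bar X\|_{s/2}\le Cm^{2/s-1}\|X\|_{s/2}.\tag{A.1}$$
These are the inequalities of Marcinkiewicz–Zygmund and of von Bahr and Esseen (1965). They extend to vectors, with dimension-free $C$, by taking the inner product with an independent standard normal vector.

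Call a centred vector $v$ *$\Lambda$-bounded* if $\|a^Tv\|_s\le\Lambda(a^T\Omega a)^{1/2}$ for all $a$. Let $v,v'$ be independent, with bounds $\Lambda,\Lambda'$, and put $B=\Omega^{1/2}A\Omega^{1/2}$. Minkowski's inequality gives, for any fixed matrix $T$,
$$\big\|\,\|Tv\|\,\big\|_s\le\Lambda\|T\Omega^{1/2}\|_F,\qquad \|v^TAv'\|_s\le\Lambda\Lambda'\|B\|_F.\tag{A.2}$$
By the Cauchy–Schwarz inequality, the integral operator with kernel $v^TAv'$ has norm at most $\Lambda\Lambda'\|B\|$.

Let a tilde denote centring at the expectation, and a bar a block average. Then
$$d_i=\overline{\tilde\omega_i\tilde x_i}-\overline{\tilde\omega_i}\;\overline{\tilde x_i}.\tag{A.3}$$
By (B-i) and (A.1), $\tilde y$ and the contrasts are $C$-bounded, and $\tilde d_i$ is $CM^2$-bounded.

*Proof of Proposition 1.* After division by $\tau_j$, the right side of (2.1) is a contraction in the maximum norm that maps $[-1,1]^2$ into itself. So the solution is unique and lies in that square.

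Put $\varpi_i(r)=1+\beta_i(\gamma_i/r^2-1)$ and $c_i=E\{r_i^2\varpi_i(r_i)\}=1-\beta_i(1-\gamma_i)$. With $r_j'$ an independent copy of $r_j$, define
$$\begin{aligned}F(\beta)&=\frac14\sum_{i,j}\tau_{ij}E\big[r_i^2r_j'^2\{\varpi_i(r_i)+\varpi_j(r_j')\}^2\big]\\&=\frac12\sum_{i,j}\tau_{ij}\{\gamma_j+(1-\gamma_j)(\beta_j-1)^2+c_ic_j\}.\end{aligned}$$
The matrix $(\tau_{ij})$ is positive semidefinite, so $F$ is convex and $F\ge\min_i\gamma_i/2$. By (2.1), the gradient of $F$ vanishes at $\beta_i=1+e_i$, and there $2F=\sum_j\tau_j\gamma_j(1+e_j)$. Summing (2.1) over $j$ shows that this equals $2\sum_j\tau_je_j$. Hence
$$\min_{[0,2]^2}F=\mathcal G^{-2}.\tag{A.4}$$
Also $F(1,1)\le1/J$. Under (2.2) we have $\gamma_1\Theta_1+\gamma_2\Theta_2=\Theta/J$, so $e_1=e_2=1/(2J-1)$ solves (2.1). ∎

The next lemma adapts the martingale argument of Hall (1984).

**Lemma A.1.** *Let $\xi_1,\dots,\xi_L$ be i.i.d., and let $f=\theta+g(\xi)+g(\xi')+\phi(\xi,\xi')$ be the Hoeffding decomposition of a symmetric kernel. All of these may depend on $L$. Let $\mathcal K$ be the integral operator of $\phi$, and put $\sigma^2=L\|g\|_2^2+\|\phi\|_2^2/2>0$. Suppose that*
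$$L^{1/2}\|g\|_s+\|\phi\|_s\le L^{o(1)}\sigma,\qquad\|\mathcal K\|=o(\sigma),\qquad\theta=O(\sigma/L).$$
*Then $\{U-E(U)\}/(L\sigma)\Rightarrow N(0,1)$ and $(V_1-V_2)/(L\sigma)^2=1+o_P(1)$.*

*Proof.* Take $\sigma=1$ and $T=L^{1/8}$. Truncate $L^{1/2}g$ and $\phi$ at $T$, and recentre them in each argument. The changes tend to zero in $L^2$, so $\|\mathcal K\|\to0$ still holds. Both $V_1^{1/2}$ and $V_2^{1/2}$ are seminorms of $f$, and for any kernel
$$\mathrm{Var}(U)+E(V_1)+E(V_2)\le C(L^3\theta^2+L^3\|g\|_2^2+L^2\|\phi\|_2^2).\tag{A.5}$$
We may therefore assume that $\theta=0$, $L^{1/2}|g|\le4T$ and $|\phi|\le4T$, with $\sigma\to1$.

For $I\subset\{1,\dots,L\}$, let $Y_I=\|(L-1)g+\sum_{j\in I}\phi(\cdot,\xi_j)\|_2^2$, where the norm is over the free argument. Expanding the square gives, uniformly in $I$,
$$\mathrm{Var}(Y_I)\le C\{L^3\|\mathcal Kg\|_2^2+LT^2+L^2\mathrm{tr}(\mathcal K^4)\}=o(L^2).\tag{A.6}$$
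For $l\notin I$, let $X_{l,I}=(L-1)g(\xi_l)+\sum_{j\in I}\phi(\xi_l,\xi_j)$. Conditioning on $\xi_l$ gives $E(X_{l,I}^4)\le CL^2T^2$.

Now $U=\sum_lX_{l,\{j<l\}}$ is a sum of martingale differences. By (A.6), their conditional variances sum to $L^2\{1+o_P(1)\}$. Their fourth moments sum to $o(L^4)$. The martingale central limit theorem gives the first assertion.

Since $|f|\le CT$, Chebyshev's inequality gives $V_2/L^2=\|\phi\|_2^2/2+o_P(1)$.

Put $X_l=X_{l,\{j\ne l\}}$. It differs from $\sum_{j\ne l}f_{lj}$ by $\sum_{j\neq l}g(\xi_j)$, which is bounded in $L^2$. Hence $V_1=\sum_lX_l^2+o_P(L^2)$. Deleting $\phi(\xi_1,\xi_2)$ from $X_1$ and $X_2$ changes $\mathrm{Cov}(X_1^2,X_2^2)$ by $O(T^2L^{3/2})$. After the deletion, the covariance equals $\mathrm{Var}(Y_{\{3,\dots,L\}})$. Thus $\mathrm{Var}(\sum_lX_l^2)=o(L^4)$, and $V_1/L^2=L\|g\|_2^2+\|\phi\|_2^2+o_P(1)$. ∎

*Proof of Theorem 1.* If (3.2) fails, condition on the pilot and on $a$. Lyapunov's theorem and (A.1) show that the rejection probability tends to $\alpha$, uniformly in $a$.

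It remains to treat the event (3.2), on which $B\ne0$. By independence,
$$\|a_{12}a_{23}a_{34}a_{41}\|_{s/2}\le\|a_{12}a_{34}\|_s\|a_{23}a_{41}\|_s\le C\|B\|_F^4 .$$
So (A.1) gives
$$W_2=\|B\|_F^2\{1+O_P(n^{-c})\},\qquad W_4=\mathrm{tr}(B^4)+O_P(n^{-c})\|B\|_F^4.\tag{A.7}$$

For $t\in\mathbb R^3$, let $f^t$ be the kernel with $t_0y+t_1d_1-t_2d_2$ in place of $y_\beta$. Under $H_0$ its mean is zero, and its part $g$ is a linear function of $y$. Therefore
$$\|g\|_s\le C\|g\|_2,\qquad\|\phi\|_s\le CM^2\|t\|\,\|B\|_F,\qquad\|\mathcal K\|\le CM^2\|t\|\,\|B\|.\tag{A.8}$$
In particular, $\|f^t\|_s^2$ is at most $C$ times the positive quadratic form $\|f^t\|_2^2+M^4\|B\|_F^2\|t\|^2$. Take a basis of $\mathbb R^3$ that is orthonormal for this form, and apply (A.1) to products of the corresponding kernels. Uniformly in $\beta$, we obtain
$$|\hat Q(\beta)-E(f_\beta^2)|\le O_P(n^{-c})\{E(f_\beta^2)+\|B\|_F^2\}.$$

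We have $E(f_0^2)=\|B\|_F^2$. Outside a pilot event of vanishing probability, the constraint on $\hat\beta$ thus gives $2\sigma^2\ge E(f_{\hat\beta}^2)\ge\|B\|_F^2/(2M)$. Likewise, (3.2) and (A.7) give $\|B\|^4\le2q^{-1/2}\|B\|_F^4$. By (A.8),
$$L^{1/2}\|g\|_s+\|\phi\|_s\le CM^{5/2}\sigma,\qquad\|\mathcal K\|\le CM^{5/2}q^{-1/8}\sigma=o(\sigma).$$
Lemma A.1 applies along every sequence of such pilots, which proves the result. The same argument covers $\beta=0$. ∎

## Appendix B

In this appendix, we prove two lemmas, Theorem 2 and Proposition 2.

In the lemmas, we assume (B-i), (B-ii), $q\to\infty$ and $q^2\rho\to0$. Put
$$k=k_1+k_2,\quad \Omega_{i*}=\Sigma_{i*}/b_i,\quad \Omega_*=\Omega_{1*}+\Omega_{2*},\quad \Psi=\|\Omega_*\|_F^2,\quad \lambda=\|\Omega_*\|,\quad t=(\Psi/q)^{1/2}.$$
Then $\lambda^2\le2\rho\Psi$, so $q\lambda=o(\Psi^{1/2})$ and $\lambda=o(t)$. Also $K_{1*}\sim2\Psi/L^2$.

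**Lemma B.1.** *Let $u\perp\mathcal H$ be a nonrandom unit vector. Then:*

(a) $\|B\|=O_P(t)$ *and* $\mathrm{tr}(A\Omega_iA\Omega_j)=\Psi\{\tau_{ij}+o_P(1)\}$;

(b) $u^TAu=1+o_P(1)$ *and* $u^TA\Omega Au=O_P(t)$;

(c) $\mathrm{tr}\{(A_i\Sigma_i)^2\}=O_P\{\mathrm{tr}(\Sigma_{i*}^2)\}$ *and* $\mathrm{tr}(A_i\Sigma_i)=\mathrm{tr}(\Sigma_{i*})\{1+o_P(1)\}$.

*Proof. Step 1: the matrix $Y$.* Let $\Omega_-$ be $\Omega$ with its $k$ largest eigenvalues set to zero. Since $\Omega-\Omega_*$ is positive semidefinite of rank at most $k$, Weyl's inequalities give $\|\Omega_-\|\le\lambda$ and $\Psi-k\lambda^2\le\mathrm{tr}(\Omega_-^2)\le\Psi$.

The off-diagonal entries of $Y^T\Omega_-Y$ have second moment at most $\lambda^2\Psi$. Expand a diagonal entry in the individual observations. The cross terms have second moment at most $2\lambda^2\Psi$. By (A.1), the square terms sum to $\mathrm{tr}(\Omega_-^2)$ with an $L^1$ error $O(n^{-c}\Psi)$. Hence
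$$\|Y^T\Omega_-Y-\Psi I_q\|=o_P(\Psi).$$
Also by (A.1), the $k\times q$ matrix $X$ of standardized leading principal scores of $Y$ satisfies $XX^T/q\to I_k$ in probability.

Write $\Omega=H\Lambda H^T+\Omega_0$, where the diagonal matrix $\Lambda$ holds the eigenvalues exceeding $t$. For large $n$ there are at most $k$ of them. Put $X_H=\Lambda^{-1/2}H^TY$. With probability tending to one, $0\preceq Y^T(\Omega_0-\Omega_-)Y\preceq t^2X^TX\preceq2\Psi I_q$, and so
$$(\Psi/2)I_q\preceq Y^T\Omega_0Y\preceq4\Psi I_q,\qquad X_HX_H^T\succeq(q/2)I .$$
We work on this event.

*Step 2: the population regression.* Put
$$G=Y^T\Omega Y,\qquad W=YG^{-1/2},\qquad R=I_p-\Omega WW^T,\qquad \Omega_R=R\Omega R^T.$$
Then $a^T\Omega_Ra=\min_b\|\Omega^{1/2}(a-Yb)\|^2$, so $\Omega_R\preceq\Omega$. For a unit vector $a$, take $b=X_H^T(X_HX_H^T)^{-1}\Lambda^{-1/2}H^Ta$. This gives $H^T(a-Yb)=0$ and $\|b\|^2\le2/(qt)$. Hence
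$$\|\Omega_R\|\le2t+16\Psi/(qt)=18t.\tag{B.1}$$

The matrix $R\Omega_iR^T-\Omega_{i*}$ has rank at most $\ell=2q+k$. For each of its two terms, the sum of the $\ell$ largest squared singular values is at most $k(18t)^2+\ell\lambda^2=o(\Psi)$. The square root of this sum is a matrix norm, so
$$\|R\Omega_iR^T-\Omega_{i*}\|_F=o(\Psi^{1/2}).\tag{B.2}$$

Next, $u^T\Omega u\le\lambda$ gives $\|Y^Tu\|^2=O_P(q\lambda)$. Now put $b=G^{-1}Y^Tu$ and $a=u-Ru=\Omega Yb$. We have
$$b^TGb=\|W^Tu\|^2=O_P(q\lambda/\Psi),\qquad\|\Omega_0Yb\|^2\le t\,b^TGb=O_P(\lambda/t).\tag{B.3}$$
From $a=HH^Ta+\Omega_0Yb$ and $Y^Ta=Y^Tu$, we get
$$X_H^T\Lambda^{1/2}H^Ta=Y^Tu-Y^T\Omega_0Yb .$$
The squared norm of the left side is at least $(qt/2)\|H^Ta\|^2$. That of the right side is at most $2\|Y^Tu\|^2+8\Psi b^TGb=O_P(q\lambda)$. Therefore
$$\|Ru-u\|^2=O_P(\lambda/t)=o_P(1).\tag{B.4}$$
By (B.1), (B.2) and (B.4), parts (a) and (b) hold with $R^TR$ in place of $A$.

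*Step 3: the estimated regression.* Put $G_j=W^TS_jW$ and $D_j=RS_jW$. By (A.1), $\|G_j-I_q\|=O_P(n^{-c})$. When $G_j$ is invertible, $R_j=R-D_jG_j^{-1}W^T$.

Since $R\Omega W=0$, the matrix $D_j$ is centred. For any $T$ independent of $S_j$ given $Y$, (A.1) and (A.2) yield
$$\|TD_j\|_F=O_P(n^{-c})\|T\Omega_R^{1/2}\|_F .$$
Applying this twice gives $\|D_1^TD_2\|_F=O_P(n^{-c})\Psi^{1/2}$.

Let $\Xi=\Omega+\Psi^{1/2}uu^T$. By (B.3), $\|\Xi^{1/2}W\|=O_P(1)$. By (B.2) and (B.4), $\|\Xi^{1/2}R^T\Omega_R^{1/2}\|_F=O_P(\Psi^{1/2})$. Expanding $R_1^TR_2$, we obtain
$$\|\Xi^{1/2}(A-R^TR)\Xi^{1/2}\|_F=O_P(n^{-c})\Psi^{1/2}.$$
This proves (a) and (b).

*Step 4: part (c).* The same proof with contrasts of type $i$ gives the first claim. The matrix $\Sigma_i^{1/2}A_i\Sigma_i^{1/2}-\Sigma_{i*}$ has rank at most $4q+k$, so its trace is $O_P(q^{1/2}\|\Sigma_{i*}\|_F)$. Since $\|\Sigma_{i*}\|_F\le\rho^{1/2}\mathrm{tr}(\Sigma_{i*})$, the second claim follows. ∎

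**Lemma B.2.** *Assume also (B-iv). Then $E(d_i)^T\Omega^{-1}E(d_i)=O_P(M^6/L)$. Moreover, the covariance matrix of*
$$d_i-b_i^{-1}\sum_j(\gamma_i/r_{ij}^2-1)(x_{ij}-\mu_i)$$
*is at most $o_P(1)\Omega$.*

*Proof.* Put $T_0=\mathrm{tr}(A_i\Sigma_i)$ and $\varepsilon=\|\Sigma_{i*}\|_F/\mathrm{tr}(\Sigma_{i*})\le\rho^{1/2}$. For $x=\mu_i+r\Gamma_iw$, we have
$$Z_i(x)/T_0=r^2(1+\zeta_1)+r\zeta_2+\zeta_3,$$
where
$$\zeta_1=\frac{w^T\Gamma_i^TA_i\Gamma_iw}{T_0}-1,\qquad \zeta_2=-\frac{2(\hat\mu_i-\mu_i)^TA_i\Gamma_iw}{T_0},\qquad \zeta_3=\frac{Z_i(\mu_i)}{T_0}.$$
By (B-iv) and Lemma B.1(c), $\|\zeta_1\|_2+\|\zeta_2\|_2=O_P(\varepsilon)$. Separating square and cross terms gives $\zeta_3=O_P(1/b_i)$. By (A.1), $\hat c=\bar Z_i/T_0=1+O_P(n^{-c})$. We may assume $|\zeta_3|\le1$ and $1/2\le\hat c\le2$.

Put $\psi^0(r)=\psi\{(r^2+\zeta_3)/\hat c\}$. Then
$$|\psi_i(x)-\psi^0(r)|\le32M^3(|\zeta_1|+|\zeta_2|).\tag{B.5}$$
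For $r^2\le16M$, this holds because $\psi$ is $M^2$-Lipschitz. For $r^2>16M$ and $|\zeta_1|,|\zeta_2|\le1/4$, both terms on the left equal $1/M$. In the remaining case, the right side exceeds $M$. In the same way, $\sup_r|\psi^0(r)-\psi(r^2)|=O_P(n^{-c})$.

If $J_i=1$, then $r\equiv1$ and $\hat D_i=O_P(M^3\rho^{1/2}+n^{-c})=o_P(1/M)$. Thus $d_i\equiv0$ with probability tending to one, and both claims hold.

Let $J_i>1$, so that $\varepsilon^2=O(1/n_i)$. Since $\psi(r^2)\le r^{-2}+1$, dominated convergence gives $\hat J_i\to J_i$ and $\hat D_i\to E|r^{-2}-1|>0$ in probability. Hence $\omega_i=\psi_i/\hat J_i$ with probability tending to one. The variable $\psi^0(r)$ is uncorrelated with $x$. So (B.5) gives, uniformly in $a$,
$$\mathrm{Cov}\{\omega_i(x),a^Tx\}^2=O_P(M^6/n_i)\,a^T\Sigma_ia .$$
As $E(d_i)=(1-1/b_i)\mathrm{Cov}\{\omega_i(x),x\}$, the first claim follows.

For the second claim we use (A.3). Both $\overline{\tilde\omega_i}$ and $\omega_i(x)-\psi(r^2)/\hat J_i$ are bounded by $M^2$ and are $O_P(n^{-c})$ in $L^2$. By Hölder's inequality, multiplying a variable $X$ by either of them gives an $L^2$ norm $O_P(n^{-c})\|X\|_s$. By (B-i), their contributions are negligible. Finally, $E(\omega_i)\to1$ and
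$$E[r^2\{\psi(r^2)/\hat J_i-\gamma_i/r^2\}^2]\to0$$
in probability, again by dominated convergence. Since $r$ and $w$ are independent, the second claim follows. ∎

*Proof of Theorem 2.* By Lemma B.1(a), $\mathrm{tr}(B^4)/\|B\|_F^4=O_P(1/q)$. So, by (A.7), the event (3.2) has probability tending to one.

Put $\kappa=\Delta_*+\Psi^{1/2}/L$. By (B-iii) and Lemma B.2, each of $E(y)$ and $E(y_\beta)$ has the form $\delta_*+a$ with $a^T\Omega^{-1}a=O_P(M^6/L)$. The Hoeffding decomposition of $f_\beta$ has
$$\theta=E(y)^TAE(y_\beta),\qquad 2g=\tilde y^TAE(y_\beta)+\tilde y_\beta^TAE(y).$$
Lemma B.1 therefore gives, uniformly in $\beta$,
$$\theta=\Delta_*+o_P(\kappa),\qquad\|g\|_s^2=O_P(M^{10}t\kappa)=o_P(\Psi^{1/2}\kappa).\tag{B.6}$$

By Lemma B.2, $\tilde y_\beta$ is the difference of the two block averages of $\varpi_i(r)(x-\mu_i)$, up to an error with covariance at most $o_P(1)\Omega$. This difference has covariance matrix $\sum_jE\{r_j^2\varpi_j(r_j)^2\}\Omega_j$. Its cross-covariance with $y$ is $\sum_jc_j\Omega_j$. Lemma B.1(a) then yields
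$$\|\phi\|_2^2=\frac12\sum_{i,j}\big[E\{r_j^2\varpi_j(r_j)^2\}+c_ic_j\big]\mathrm{tr}(A\Omega_iA\Omega_j)+o_P(\Psi)=\Psi\{F(\beta)+o_P(1)\}.\tag{B.7}$$

By passing to subsequences, it suffices to consider two cases.

First, suppose that $\Delta_*=O(K_{1*}^{1/2})$. Then $L\|g\|_s^2=o_P(\Psi)$. By (A.1), (B.6) and (B.7), $\hat Q(\beta)/\Psi=F(\beta)+o_P(1)$. This is uniform because both sides are quadratic in $\beta$. Since $F$ is bounded away from zero, the constraint on $\hat\beta$ is inactive with probability tending to one. Thus (A.4) gives
$$F(\hat\beta)=\mathcal G^{-2}+o_P(1),\qquad \sigma^2=\Psi\{\mathcal G^{-2}/2+o_P(1)\}.$$
Also $\|\phi\|_s=O_P(M^2\sigma)$ and $\|\mathcal K\|=O_P(M^2t)=o_P(\sigma)$. Lemma A.1 applies conditionally on the pilot, and
$$E(U)/(L\sigma)=\mathcal G\Delta_*/K_{1*}^{1/2}+o_P(1).$$
This proves (3.3) in the first case.

Second, suppose that $\Delta_*/K_{1*}^{1/2}\to\infty$. By (A.5), (B.6) and (B.7), $U=L^2\Delta_*\{1/2+o_P(1)\}$ and $V_1=o_P(L^4\Delta_*^2)$. So the power tends to one.

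For the unweighted test, (B.6) and (B.7) hold with $F(0)=1$ without Lemma B.2. Hence (B-iv) is not needed. ∎

*Proof of Proposition 2.* Fix $i$, rescale so that $\|\Omega_{i*}\|_F=1$, and put $\lambda_0=\|\Omega_{i*}\|\to0$. Let $\phi(v,v')$ be the inner product after removal of the first $k_i$ principal components. Put $C_*=m^{-1}(\phi(v_a,v_b'))_{a,b}$. Then $C_i-C_*$ has rank at most $k_i$.

An average over all pairs $(a,b)$ is an average of $m$ averages along cyclic diagonals, each with independent terms. So (A.1) applies to it, and $\|C_*\|_F^2=1+o_P(1)$.

Truncating $\phi$ at $m^{1/4}$ changes $C_*$ by $o_P(1)$ in Frobenius norm. For the truncated matrix, separating distinct and repeated indices gives
$$E\,\mathrm{tr}\{(C_*C_*^T)^2\}\le\{\lambda_0+o(1)\}^2+2m^{-1/2}.$$
Hence $\|C_*\|=o_P(1)$. Weyl's inequalities give $\sigma_{i,k_i+1}=o_P(1)$ and $\sum_{j>k_i}\sigma_{ij}^2=1+o_P(1)$. Therefore $\hat q\to\infty$ in probability.

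Let $X,X'$ hold the first $k_i+1$ standardized scores of the two sets of contrasts, and let $\Lambda$ hold the corresponding eigenvalues. These scores are uncorrelated with the remaining components. So (A.1) gives
$$m^{-1}XC_iX'^T=(XX^T/m)\Lambda(X'X'^T/m)+O_P(n^{-c}).$$
Both $XX^T/m$ and $X'X'^T/m$ tend to the identity. Comparing smallest singular values yields $\lambda_0\le\{1+o_P(1)\}\sigma_{i,k_i+1}+O_P(n^{-c})$. Thus $\rho=O_P(\hat\rho+n^{-c})$ and $\hat q^2\rho=o_P(1)$.

The last assertion follows by conditioning on $\hat q$, which is independent of all other blocks. ∎

## Appendix C

In this appendix, we prove Theorems 3 and 4. Both proofs compare (4.1) with null populations whose conditional mean depends on the scale. By passing to a subsequence, we assume that $(\tau_{ij})$ converges.

Fix $T>0$, and put $\chi_i(r)=\min(r^2,T)/E\min(r_i^2,T)$. As $T\to\infty$, $\chi_i(r_i)/r_i\to r_i$ in $L^2$. Given vectors with $a_1+a_2=u_1+u_2$, define two models:
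$$\begin{aligned}\mathsf P_1:&\quad x_{ij}=(-1)^{i-1}a_i+r_{ij}\Sigma_i^{1/2}w_{ij},\\ \mathsf P_0:&\quad x_{ij}=(-1)^{i-1}\{a_i-\chi_i(r_{ij})u_i\}+r_{ij}\Sigma_i^{1/2}w_{ij}.\end{aligned}$$
The model $\mathsf P_1$ is (4.1) with $\delta=u_1+u_2$, and $\mathsf P_0$ satisfies $H_0$.

Under $\mathsf P_0$, a centred projection is the sum of uncorrelated multiples of $\chi_i(r_i)-1$ and $r_iN(0,1)$. These two laws are fixed, so (B-i) holds. The covariance matrix is $\Sigma_i+\mathrm{Var}\{\chi_i(r_i)\}u_iu_i^T$. By Weyl's inequalities, (B-ii) holds if
$$\|u_i\|^2=o(\|\Sigma_{i*}\|_F).\tag{C.1}$$

We use the Neyman–Pearson lemma in the following form. If the log-likelihood ratio converges under the null to $N(-d^2/2,d^2)$, then every test $\varphi$ satisfies
$$E_1(\varphi)\le\Phi(d-z_\alpha)+e^{dz_\alpha-d^2/2}\{E_0(\varphi)-\alpha\}+o(1).\tag{C.2}$$
This inequality is unaffected by $o(1)$ changes in total variation. It can also be averaged over variables that have the same law under both hypotheses.

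*Proof of Theorem 3.* Fix $\vartheta'>\vartheta$. Let $\Pi$ be the orthogonal projection onto $(\Theta\mathcal H)^\perp$. Draw $\epsilon\sim N_p(0,c_0\Pi)$ with $c_0=2^{1/2}\vartheta'/\|\Theta\|_F$, and set
$$u_i=\Theta_i\epsilon,\qquad a_i=J\gamma_i\Theta_i\epsilon .$$
By (2.2), $a_1+a_2=u_1+u_2=\Theta\epsilon$, which is orthogonal to $\mathcal H$.

Since $\|\Theta\|=o(\|\Theta\|_F)$ and $\Pi$ has corank at most $k$, we have $\|\Theta\epsilon\|^2=\vartheta'K_{1*}^{1/2}\{1+o_P(1)\}$. Also $E\|u_i\|^2\le C\|\Sigma_{i*}\|_F/n_i$. So, on a set of $\epsilon$ with probability tending to one, $\mathsf P_1$ belongs to the stated alternative and (C.1) holds uniformly. Applying validity to a nearly worst sequence of $\epsilon$ in this set shows that the average null rejection probability is at most $\alpha+o(1)$.

Condition on the scales, and stack the vectors $\Sigma_i^{-1/2}x_{ij}/r_{ij}$. Under the mixture of $\mathsf P_l$, $l=0,1$, the result is $N(0,I+X_lX_l^T)$, where
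$$X_l^TX_{l'}=c_0\Pi\sum_{i=1}^2\Big\{\frac1{n_i}\sum_j\frac{m_{il}(r_{ij})m_{il'}(r_{ij})}{r_{ij}^2}\Big\}\Theta_i\Pi,\qquad m_{i1}=J\gamma_i,\quad m_{i0}=J\gamma_i-\chi_i .$$
In particular, $\|X_l\|=o_P(1)$. After diagonalization, the log-likelihood ratio is a shifted weighted sum of independent $\chi^2_1$ variables with vanishing weights. So (C.2) holds with $d^2$ the limit of
$$\tfrac12\|X_1X_1^T-X_0X_0^T\|_F^2=\tfrac12\big(\|X_1^TX_1\|_F^2-2\|X_1^TX_0\|_F^2+\|X_0^TX_0\|_F^2\big).$$

Let $n\to\infty$ and then $T\to\infty$. For $(l,l')=(1,1)$, $(1,0)$ and $(0,0)$, the averages in braces tend to $J^2\gamma_i$, $J(J-1)\gamma_i$ and $J(J-2)\gamma_i+1$. By (2.2), the corresponding sums over $i$ are $J\Theta$, $(J-1)\Theta$ and $(J-1)\Theta$. Hence
$$d^2\to\{J^2-(J-1)^2\}\vartheta'^2=(2J-1)\vartheta'^2 .$$
Letting $\vartheta'\downarrow\vartheta$ completes the proof. ∎

Theorem 4 needs a normal approximation of Gram matrices. For central isotropic vectors, sharper results are due to Jiang and Li (2015) and Bubeck et al. (2016).

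**Lemma C.1.** *Let $x_a\sim N_p(m_a,S_a)$, $a=1,\dots,N$, be independent. Suppose that the eigenvalues of all $S_a$ lie in a fixed compact subset of $(0,\infty)$, that $\sum_a\|m_a\|^2=O(p^{1/2})$, and that $N\to\infty$ with $N^6/p\to0$. Then $(x_a^Tx_b)_{a\le b}$ is within $o(1)$ in total variation of independent normal variables with means $m_a^Tm_b+1_{a=b}\mathrm{tr}(S_a)$ and variances $(1+1_{a=b})\mathrm{tr}(S_aS_b)$.*

*Proof.* Let $Q\in\mathbb R^D$, $D=N(N+1)/2$, be the vector of entries standardized by these means and variances. For a standard normal vector $w$, we can write
$$t^TQ=w^TB_tw-\mathrm{tr}(B_t)+\ell_t^Tw,$$
where the symmetric matrix $B_t$ and the vector $\ell_t$ are linear in $t$. With $\varepsilon=Cp^{-1/2}$, the assumptions give
$$2\|B_t\|_F^2=\|t\|^2,\qquad\|B_t\|\le\varepsilon\|t\|,\qquad\|\ell_t\|^2\le\varepsilon\|t\|^2 .$$

Let $\mathcal M(z)=E(e^{z^TQ})$. For complex $z$ with $\varepsilon\|z\|\le1/8$,
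$$\begin{aligned}\log\mathcal M(z)&=-\tfrac12\log\det(I-2B_z)-\mathrm{tr}(B_z)+\tfrac12\ell_z^T(I-2B_z)^{-1}\ell_z\\&=z^Tz/2+O\{\varepsilon(\|z\|^2+\|z\|^3)\}.\end{aligned}$$

Take a real $x$ with $\|x\|\le2D^{1/2}$. After tilting by $e^{x^TQ}$, the vector $w$ is normal with covariance matrix at least $I/2$. So, for all real $t$,
$$\frac{|\mathcal M(x+\mathrm it)|}{\mathcal M(x)}\le\det(I+B_t^2)^{-1/4}\le(1+\varepsilon^2\|t\|^2)^{-1/(8\varepsilon^2)},$$
where the last step uses concavity of the logarithm. By Fourier inversion, the ratio at $x$ of the density of $Q$ to the standard normal density is
$$(2\pi)^{-D/2}\int\mathcal M(x+\mathrm it)\,e^{-\|x\|^2/2-\mathrm it^Tx}\,dt .$$

Since $\varepsilon D^{3/2}\to0$, we can choose $t_0$ with $t_0^2/D\to\infty$ and $\varepsilon t_0^3\to0$. On $\|t\|\le t_0$, the integrand is $e^{-\|t\|^2/2}\{1+o(1)\}$. Elsewhere its modulus is at most
$$2e^{-t_0^2/32}(1+\varepsilon^2\|t\|^2)^{-1/(16\varepsilon^2)},$$
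whose integral is at most $C^De^{-t_0^2/32}=o(1)$. Thus the density ratio tends to one uniformly on a ball whose normal probability tends to one. ∎

*Proof of Theorem 4.* We may assume that $\Delta_*/K_{1*}^{1/2}\to\vartheta<\infty$, since otherwise the bound is trivial. Let $\tau=(\tau_{ij})$, $e_i$, $J$ and $\mathcal G$ now denote their limits. All $\tau_{ij}$ are positive. Put $\eta_i=(1+e_i)\gamma_i\ge0$. Then (2.1) reads
$$\sum_i\tau_{ij}(e_i+e_j)=\sum_i\tau_{ij}\eta_i\qquad(j=1,2).\tag{C.3}$$

*Step 1: the least favourable vectors.* We find vectors in $\mathcal H^\perp$, of norm $O(\|\delta\|)$, such that $a_1+a_2=u_1+u_2=\delta$ and
$$u_i^Tu_j=\tfrac12\mathcal G^2\Delta_*\tau_{ij}(e_i+e_j),\qquad a_i^Tu_j=\tfrac12\mathcal G^2\Delta_*\tau_{ij}\eta_i.\tag{C.4}$$
If $\det\tau=0$, then $\tau_{ij}=\tau_i\tau_j$ and $e_i=1/(2J-1)$. In this case we take $u_i=\tau_i\delta$ and $a_i=J\gamma_i\tau_i\delta$.

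Suppose that $D_0=\det\tau>0$. We claim that $\mathcal U=(\tau_{ij}(e_i+e_j)/2)$ is positive definite. The system (C.3) determines $e$, and hence $\mathcal U$, linearly from $\eta$. Also $\eta\ne0$, because $\eta=0$ would force $e=0$ and then $\eta_i=\gamma_i$. By symmetry, it suffices to check the claim for $\eta=(1,0)$.

In that case $e$ is a positive multiple of $(s_0+2D_0,\,s_0)$, where $s_0=\tau_{12}(\tau_{11}+\tau_{12})\ge\tau_{12}^2$. The diagonal of $\mathcal U$ is positive, and its determinant is a positive multiple of
$$D_0(s_0^2+2D_0s_0-\tau_{12}^2D_0)>0 .$$
This proves the claim.

The entries of $\mathcal U$ sum to $\mathcal G^{-2}$. So we can choose $u_1,u_2$ satisfying the first part of (C.4), with $u_1+u_2=\delta$. Choose $a_1,a_2$ in their span to satisfy the second part. Then (C.3) gives $a_1+a_2=\delta$.

Since $\Delta_*=O(p^{1/2}/n)$, condition (C.1) holds. By translation invariance, we may take the alternative to be $\mathsf P_1$.

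*Step 2: reduction to a normal shift.* An invariant test depends only on the Gram matrix of the observations. Condition on the scales and on the components of the observations in $\mathcal H$. These have the same law under $\mathsf P_0$ and $\mathsf P_1$. The test is then a function of the Gram matrix of the components of $x_{ij}/r_{ij}$ in $\mathcal H^\perp$.

These components are conditionally independent and normal. Their covariance matrices $S_i$ are Schur complements of $\Sigma_i$, with eigenvalues in $[\lambda_{ip},\lambda_{i,k_i+1}]$. Each $S_i$ differs from $\Sigma_{i*}$ by a matrix of bounded rank and norm. Hence
$$\mathrm{tr}(S_iS_j)\sim n_in_j\tau_{ij}K_{1*}/2 .$$

The conditioning adds to each mean a regression term that is common to both hypotheses. Its expected squared norm is at most $k\lambda_{i,k_i+1}=O(1)$. The squared norms of the other mean terms sum to $O_P(n\Delta_*)=O_P(p^{1/2})$. So Lemma C.1 applies under both hypotheses, and it reduces the problem to a shift between two normal vectors with the same diagonal covariance matrix.

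*Step 3: the size of the shift.* The part of the standardized shift due to the regression terms has squared norm $O_P(np^{-1/2})=o_P(1)$. The part due to the diagonal entries has squared norm $O(n^{-2}\sum r_{ij}^{-4})$, which is $o_P(1)$ because $E(r_i^{-2})<\infty$.

Consider two observations from $\pi_i$ and $\pi_j$, with scales $r$ and $r'$. By (C.4), the remaining shift of their inner product is, up to sign,
$$\mathcal G^2\Delta_*\tau_{ij}\,\frac{\eta_i\chi_j(r')+\eta_j\chi_i(r)-(e_i+e_j)\chi_i(r)\chi_j(r')}{2rr'} .$$
Call the last fraction $\Upsilon_{ij}$. By the law of large numbers, (C.2) holds with
$$d^2=\mathcal G^4\vartheta^2\sum_{i,j}\tau_{ij}E(\Upsilon_{ij}^2).$$
As $T\to\infty$, $\Upsilon_{ij}$ converges in $L^2$ to $rr'\{\varpi_i(r)+\varpi_j(r')\}/2$, with $\beta_i=1+e_i$. By the definition of $F$ and (A.4), $d^2\to\mathcal G^2\vartheta^2$. Validity and (C.2) complete the proof. ∎
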